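\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
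\newcommand{\md}{\mathrm{d}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ep}{\varepsilon}

\title{Spurious Sharpe ratios in diffusion-generated markets:\\ the exact effect of early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Score-based diffusion samplers are stopped early, so even a perfectly trained generator of price paths returns the true prices plus a small independent error at each date. We determine what this error is worth to a dynamic mean-variance investor with unrestricted positions. Suppose that the true prices form a driftless Gaussian random walk, in which no strategy has a positive expected gain. We prove that the maximal Sharpe ratio of the generated market over $T$ dates satisfies $1+\SR^2\asymp(1+\kappa)^{T-2}$ for an explicit $\kappa$. The implied constants do not depend on the horizon, the dimension, the covariance or the noise level. Each redundant asset contributes exactly one to $\kappa$, however small the noise. For general square-integrable prices with $k$ fixed redundant directions, we identify the small-noise limit of the optimal value and show that it is the true value if and only if $k=0$. If the true one-period Sharpe ratio is a constant $\lambda$, the classical growth factor $1+\lambda^2$ becomes $1+\lambda^2+k$. This factor is the same for every square-integrable error law with a density, because the Bellman recursion coincides with a known iteration for fitting a multivariate $t$ distribution. Finally, we show that diffusing increments instead of prices removes the effect for every data law and every convex constraint.
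\end{abstract}

\bigskip
\noindent\textbf{Subject Classification:} finance: portfolio; dynamic programming: applications; simulation: generative models.

\section{Introduction}

A generative model of asset prices is increasingly used as a training environment. An optimizer searches the generated market for a good trading policy, and that policy is then deployed on real prices. The optimizer profits from any predictability that it finds, including predictability created by the generator. It is therefore important to know how much a generator's own errors are worth.

\citet{ABY} analyze this procedure for an adaptive score-based diffusion sampler and the dynamic mean-variance (MV) problem. They allow the data law $\mP$ to be degenerate, as it is when a few shocks drive many assets, and they accommodate this by stopping the reverse diffusion at a small time $\tau_0>0$. They prove that the generated law approaches $\mP$ in the adapted Wasserstein metric $\AW_2$. They also prove that the MV value is Lipschitz in $\AW_2$ when positions lie in a bounded set.

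The classical multiperiod Markowitz problem \citep{LiNg} has no such bound, and its solution is summarized by one number, the maximal Sharpe ratio. This leads to the question of the present paper: \emph{what is the maximal Sharpe ratio of the early-stopped market?} A bound in $\AW_2$ cannot answer it. The distance sees the size of the error, whereas a Sharpe ratio is unchanged when the price of a portfolio is rescaled.

\subsection{Main results and contributions}

With exact scores and up to a deterministic rescaling, the sampler returns the law $\mP^\sigma$ of $(S^t+\sigma Z^t)_t$. Here $S\sim\mP$, the $Z^t$ are independent standard Gaussian vectors, and $\sigma^2=e^{2\tau_0}-1$. Write $\cR=1+\SR^2$, where $\SR$ is the maximal Sharpe ratio of the terminal gain. Our first result determines $\cR(\mP^\sigma)$ up to an absolute constant.

\begin{theorem*}[Theorem \ref{thm:gauss} in the main text]
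Let $S$ be a driftless Gaussian random walk whose increment covariance has eigenvalues $q_1,\dots,q_d\geq0$. Let $\rho_i\in(0,1]$ solve $\rho_i+\rho_i^{-1}=2+q_i/\sigma^2$. Then, for an absolute constant $C_0$,
\[
\frac13\Big(1+\sum_{i=1}^d\rho_i^2\Big)^{T-2}\leq\cR(\mP^\sigma)\leq C_0\Big(1+\sum_{i=1}^d\rho_i^2\Big)^{T-2}.
\]
\end{theorem*}

The true Sharpe ratio is zero, while the generated one grows exponentially in $T$ at every noise level. A zero eigenvalue occurs when, for instance, an index is traded together with its constituents, and it gives $\rho_i=1$ for every $\sigma$. With one such eigenvalue and $T=12$, the generated market has a Sharpe ratio above $18$, however small $\tau_0$ is.

Our second result drops the Gaussian and martingale assumptions and lets the noise vanish. A \emph{redundant direction} is a fixed portfolio of risky assets whose value never changes.

\begin{theorem*}[Theorems \ref{thm:limit} and \ref{thm:universal} in the main text]
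Let $\mP$ be square-integrable, with $k$ independent redundant directions and no other degeneracy. Then $\cR(\mP^\sigma)$ converges as $\sigma\downarrow0$, and the limit equals $\cR(\mP)$ if and only if $k=0$. If the one-period Sharpe ratio under $\mP$ is a constant $\lambda$, then
\[
\cR(\mP)=(1+\lambda^2)^{T-1},\qquad \lim_{\sigma\downarrow0}\cR(\mP^\sigma)\asymp(1+\lambda^2)(1+\lambda^2+k)^{T-2}.
\]
The growth factor $1+\lambda^2+k$ is unchanged if the Gaussian errors are replaced by any i.i.d.\ square-integrable errors with a density.
\end{theorem*}

Thus each redundant direction acts as an additional asset with a Sharpe ratio of exactly one per period. The investor's positions in the genuine assets are affected as well. The limiting optimal policy takes the correct positions multiplied by an exponentially large factor (Corollary \ref{cor:deploy}).

The difficulty in both results is that investment opportunities in the generated market are random and are driven by the price shocks themselves. The myopic formula therefore fails, and the Bellman recursion is a nonlinear map with no explicit iterates. We observe that this map is monotone and homogeneous and satisfies a trace identity. The identity determines the eigenvalue of the map without requiring its eigenvector. For redundant directions, the map is exactly the iteration of \citet{KTV} for the maximum likelihood fit of a multivariate $t$ distribution with $1+\lambda^2$ degrees of freedom.

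We complement these results in three ways.
\begin{enumerate}
\item We give an explicit model-free strategy that attains the growth factor $1+k$ and tolerates errors in the learned kernels (Proposition \ref{prop:pathwise}).
\item For martingale data with redundancy and positions bounded by $K$, we show that the spurious value vanishes if and only if $K\sigma\to0$ (Corollary \ref{cor:bounded}).
\item We show that applying the sampler to increments never inflates the MV value. Every measurable policy for the resulting early-stopped law then transfers to $\mP$ without loss, after averaging over the noise (Theorem \ref{thm:increments}).
\end{enumerate}

\subsection{Related work}

\paragraph{Diffusion generators for portfolio selection.}
The closest work is \citet{ABY}, from which we take the sampler, the early-stopped law and the MV formulation. Its stability theory, like the hedging estimates of \citet{BBBE}, concerns bounded strategies. \citet{GZZ} obtain Kullback--Leibler bounds for sequentially generated SDE paths. \citet{CCHX} obtain finite-sample total variation bounds for an early-stopped sequential sampler. Both papers evaluate MV performance empirically. \citet{CL} point out that static Markowitz portfolios rely on low-variance directions, which generic generative losses neglect. Our mechanism is intertemporal and is present without any estimation error. To our knowledge, the unconstrained dynamic value of an early-stopped market has not been determined before.

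\paragraph{Noisy prices.}
It is classical that independent price errors produce negatively autocorrelated returns \citep{Roll}, which contrarian strategies can exploit \citep{LM}. The innovation form of a random walk observed with noise goes back to \citet{Muth}. \citet{DES} prove exponential growth of wealth for fixed-mix strategies when prices are stationary. These works show that such noise can be profitable. We determine the optimal multiperiod trade-off between its mean and its variance.

\paragraph{Quadratic hedging and robust scatter.}
Our starting point is the backward recursion for discrete-time quadratic hedging \citep{Schweizer}, in the opportunity-process form of \citet{CK07,CK09}. For deterministic one-period Sharpe ratios $\lambda_t$, it gives the familiar value $\cR=\prod_t(1+\lambda_t^2)$. In robust statistics, the reweighting iteration that we encounter is due to \citet{Tyler} and \citet{KTV}. Our trace identity is a weighted version of the likelihood identity in the latter paper. In the non-Gaussian case we use the existence theory of \citet{KT}, \citet{DT} and \citet{DSW}. We are not aware of an earlier connection between this iteration and dynamic portfolio selection.

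\subsection{Organization of the paper}

Section \ref{sec:setup} describes the early-stopped market and gives a three-date example. Section \ref{sec:main} states the main results. Section \ref{sec:further} treats trained samplers, bounded positions and the generation of increments. Section \ref{sec:conclusion} lists open questions. All proofs are in the appendices.

\subsection{Frequently used notation}

Time is written as a superscript: $S^{1:t}=(S^1,\dots,S^t)$ and $\triangle S^t=S^{t+1}-S^t$. We assume $T\geq3$. A \emph{model} is a square-integrable process $S^{1:T}$ with deterministic $S^1=s^1$, or its law, and $(\F_t)$ is its natural filtration. A model is \emph{nondegenerate} if $\Cov(\triangle S^t|\F_t)$ is almost surely invertible for every $t<T$. A \emph{strategy} is a family of bounded Borel functions $\vartheta_t(S^{1:t})$, and its gain is $(\vartheta\cdot S)_T=\sum_{t<T}\vartheta_t^\top\triangle S^t$. By truncation, no optimal value below changes if unbounded strategies with $\vartheta_t^\top\triangle S^t\in L^2$ are admitted. Throughout, $Z^1=0$, and $Z^2,\dots,Z^T$ are i.i.d.\ $\N(0,I_d)$ and independent of $S$.

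\section{Early stopping and the mean-variance problem}\label{sec:setup}

\subsection{Background on the early-stopped law}

Let $S\sim\mP$ be a model in $\mR^d$. The initial price is observed, and the adaptive sampler of \citet{ABY} generates $S^{2:T}$ one date at a time. At date $t$ it runs a reverse Ornstein--Uhlenbeck diffusion, conditioned on the history generated so far, and stops at diffusive time $\tau_0$. With exact scores and exact initialization, the output has the law of
\[
\big(e^{-\tau_0}S^t+\sqrt{1-e^{-2\tau_0}}\,Z^t\big)_{t=2}^T .
\]
We multiply the output by $e^{\tau_0}$ and define
\begin{equation}\label{eq:H}
H^t:=S^t+\sigma Z^t,\qquad \sigma^2:=e^{2\tau_0}-1,\qquad \mP^\sigma:=\text{law of }H^{1:T}.
\end{equation}
Imperfect training is discussed in Section \ref{sec:further}.

\subsection{The unconstrained problem}

Fix a risk aversion $\gamma>0$ and a zero interest rate. For a model $\mu$, let
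\[
v(\mu;\vartheta):=\mE_\mu[(\vartheta\cdot S)_T]-\frac\gamma2\Var_\mu[(\vartheta\cdot S)_T],\qquad v^*(\mu):=\sup_\vartheta v(\mu;\vartheta).
\]
We write $v^*_\cK(\mu)$ for the supremum over strategies with values in a nonempty closed convex set $\cK$. Let $\SR(\mu)$ be the supremum of the mean of a gain divided by its standard deviation. Optimizing over the multiples of a fixed strategy shows that
\begin{equation}\label{eq:R}
\cR(\mu):=1+\SR(\mu)^2=1+2\gamma v^*(\mu)=\Big(\inf_\vartheta\mE_\mu\big[(1-(\vartheta\cdot S)_T)^2\big]\Big)^{-1}.
\end{equation}
We also write $\cR(Y)$ when $Y\sim\mu$. This quantity is invariant under invertible affine maps of $\mR^d$, and it equals one exactly when $\mu$ is a martingale.

\subsection{Limitations of metric guarantees}

\begin{example}\label{ex:index}
Let $T=3$. Suppose that $S$ is a martingale and that the last asset is a fixed basket of the others. Then $n^\top S^t=0$ for some unit vector $n$ and all $t$. Under $\mP^\sigma$, the price of the portfolio $n$ is $\sigma z_t$, where $z_t=n^\top Z^t$. Holding $-z_2/\sigma$ units of it at date $2$ yields the gain $z_2^2-z_2z_3$, which has mean $1$ and variance $3$. Hence $\SR(\mP^\sigma)\geq1/\sqrt3$ for every $\sigma>0$, although $\SR(\mP)=0$.
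\end{example}

The data in Example \ref{ex:index} may be a Gaussian random walk, for which $\AW_2(\mP,\mP^\sigma)\to0$. There is no conflict with \citet[Corollary 4.9]{ABY}, because the position is of order $1/\sigma$.

\section{Main results}\label{sec:main}

\subsection{A fixed early-stopping level}

For a covariance matrix $\Sigma$ with eigenvalues $q_1,\dots,q_d\geq0$, define
\begin{equation}\label{eq:kappa}
\kappa:=\sum_{i=1}^d\rho_i^2,\qquad\text{where }\rho_i\in(0,1]\text{ solves }\rho_i+\frac1{\rho_i}=2+\frac{q_i}{\sigma^2}.
\end{equation}
We have $\sigma^2/(q_i+2\sigma^2)\leq\rho_i\leq\sigma^2/(q_i+\sigma^2)$. Thus $\kappa$ is a smoothed count of the directions in which the one-period variance is below the noise variance.

\begin{theorem}\label{thm:gauss}
Suppose that the increments of $S$ are i.i.d.\ $\N(0,\Sigma)$. There is an absolute constant $C_0$ such that, for all $d\geq1$, $T\geq3$, $\Sigma\succeq0$ and $\sigma>0$,
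\begin{equation}\label{eq:gauss}
\frac13(1+\kappa)^{T-2}\leq\cR(\mP^\sigma)\leq C_0(1+\kappa)^{T-2}.
\end{equation}
The upper bound also holds with $4^n$ in place of $C_0$, where $n$ is the number of distinct nonzero eigenvalues of $\Sigma$.
\end{theorem}
\begin{proof}See Appendix \ref{app:gauss}.\end{proof}

\begin{remark}
\begin{itemize}
\item[(1)] (Choice of $\tau_0$) If $\Sigma$ is fixed and invertible, then $\kappa\sim4\tau_0^2\tr(\Sigma^{-2})$ as $\tau_0\downarrow0$. The spurious Sharpe ratio therefore stays bounded as $T\to\infty$ if and only if $\tau_0=O(T^{-1/2})$. If $\Sigma$ is singular, then $\kappa\geq\dim\ker\Sigma$, and no choice of $\tau_0$ keeps it bounded.
\item[(2)] (Many assets) Exact redundancy is not needed for a large effect. For $\Sigma=qI_{100}$ and $\sigma^2=q/10$ we have $\kappa>0.7$, so $\SR(\mP^\sigma)>8$ at $T=12$.
\item[(3)] (Intertemporal hedging) For large $t$, the conditional squared Sharpe ratio of period $t$ under $\mP^\sigma$ is approximately distributed as $\sum_i\rho_i^2\ep_i^2$ with $\ep\sim\N(0,I_d)$. If these ratios were independent of the price shocks, the growth factor would be the \emph{harmonic} mean of $1+\sum_i\rho_i^2\ep_i^2$. Theorem \ref{thm:gauss} says that their dependence on the shocks raises it to exactly the \emph{arithmetic} mean. For a single redundant direction, the two means are about $1.525$ and exactly $2$.
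\end{itemize}
\end{remark}

Exponential growth persists, with a cruder rate, under drift, non-Gaussian shocks and time-dependent covariances.

\begin{proposition}\label{prop:indep}
Suppose that the increments $\triangle S^t$ are independent, with means $\mu_t$ and covariances $\Sigma_t$. Put $C_t=\Sigma_t+2\sigma^2I_d$. Then
\[
\cR(\mP^\sigma)\geq\prod_{t=3}^{T-1}\bigg(1+\frac{\sigma^4\tr(C_{t-1}^{-1}C_t^{-1})}{2+\mu_t^\top C_t^{-1}\mu_t}\bigg)^{1/3}.
\]
If every $\Sigma_t$ has rank at most $m$, each numerator is at least $(d-2m)/4$, for every $\sigma>0$.
\end{proposition}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsection{The small-noise limit}

We now allow general dependence over time. No density or regularity of the conditional kernels is required.

\begin{assumption}[\bf Fixed redundancy]\label{ass:red}
For some $k\in\{0,\dots,d\}$ and in suitable orthonormal coordinates, $S^t=s^1+(X^t,0)$, where $X$ is a nondegenerate model in $\mR^{d-k}$.
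\end{assumption}

\begin{assumption}[\bf Constant one-period Sharpe ratio]\label{ass:const}
Write $\mu_t=\mE[\triangle X^t|\F_t]$ and $\Sigma_t=\Cov(\triangle X^t|\F_t)$. There is a constant $\lambda\geq0$ such that $\mu_t^\top\Sigma_t^{-1}\mu_t=\lambda^2$ almost surely for all $t<T$. We set $\nu:=1+\lambda^2$.
\end{assumption}

Assumption \ref{ass:const} holds if the nonredundant assets have i.i.d.\ increments or i.i.d.\ returns. Let $\bar Z$ denote the last $k$ coordinates of $Z$, and let $\Gamma_k:=\cR(\bar Z)$ be the value of the market made of this noise alone. It depends only on $k$ and $T$, and $\Gamma_0=1$.

\begin{theorem}\label{thm:limit}
We have $\frac13(1+k)^{T-2}\leq\Gamma_k\leq(1+k)^{T-2}$, and $\Gamma_k>1$ for $k\geq1$. Under Assumption \ref{ass:red}, the following statements hold.
\begin{itemize}
\item[(1)] For every $\sigma>0$, $\Gamma_k\leq\cR(\mP^\sigma)\leq\Gamma_d\,\cR(\mP)<\infty$.
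\item[(2)] The limit $\cR_0:=\lim_{\sigma\downarrow0}\cR(\mP^\sigma)$ exists and equals $\cR(X,\bar Z)$. Moreover,
\[
\cR(\mP)+\Gamma_k-1\leq\cR_0\leq\Gamma_k\,\cR(\mP).
\]
In particular, $v^*(\mP^\sigma)\to v^*(\mP)$ if and only if $k=0$.
\item[(3)] If Assumption \ref{ass:const} also holds, then $\cR(\mP)=\nu^{T-1}$ and
\[
\frac13\,\nu(\nu+k)^{T-2}\leq\cR_0\leq\nu(\nu+k)^{T-2}.
\]
\end{itemize}
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Trades in a redundant direction gain and lose nothing on real prices, so one might expect the error to be harmless at deployment. However, the spurious profits lead the investor to set a much higher wealth target, and on real prices that target is pursued with the genuine assets alone. To isolate this effect, consider the model $s^1+(X,\sigma\bar Z)$. It reproduces the genuine coordinates exactly and has the value $\cR_0$ for every $\sigma$.

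\begin{corollary}\label{cor:deploy}
Under Assumptions \ref{ass:red} and \ref{ass:const}, the model $s^1+(X,\sigma\bar Z)$ has an optimal feedback policy $\hat\phi$ that is continuous in wealth and in the redundant coordinates; see \eqref{eq:policy}. On real prices, its gain is $\beta$ times the optimal gain, where
\[
\beta=\frac{\cR_0}{\cR(\mP)}\geq\frac13\Big(1+\frac k\nu\Big)^{T-2}.
\]
Consequently, $v^*(\mP)-v(\mP;\hat\phi)=(\beta-1)^2\,v^*(\mP)$.
\end{corollary}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\subsection{Universality}

The growth factor in Theorem \ref{thm:limit}(3) does not come from a Gaussian computation.

\begin{theorem}\label{thm:universal}
Let Assumptions \ref{ass:red} and \ref{ass:const} hold with $k\geq1$. Let $N^1=0$, and let $N^2,\dots,N^T$ be i.i.d.\ square-integrable vectors in $\mR^d$, independent of $S$. Suppose that the law $\zeta$ of their last $k$ coordinates satisfies
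\begin{equation}\label{eq:KT}
\zeta(V)<\frac{\nu+\dim V}{\nu+k}\qquad\text{for every affine subspace }V\subsetneq\mR^k .
\end{equation}
Then the limit below exists, and there are constants $0<c\leq C<\infty$, depending only on $\zeta$ and $\nu$, such that
\[
c\,(\nu+k)^{T-2}\leq\lim_{\sigma\downarrow0}\cR(S+\sigma N)\leq C\,(\nu+k)^{T-2}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

\begin{remark}
Condition \eqref{eq:KT} holds whenever $\zeta$ has a density. The errors may be biased, skewed and correlated across assets. This bears on the practice of ending the sampler with a denoising step. An exact step removes the error in the redundant directions. An inexact step that leaves a residual $\psi(\bar Z^t)$, square-integrable and with a density, leaves a submarket with the full growth factor $1+k$, however small $\psi$ is.
\end{remark}

\section{Trained samplers, bounded positions and increments}\label{sec:further}

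\subsection{Imperfect scores}

The lower bounds above pass to sufficiently accurate samplers by the following standard observation.

\begin{lemma}\label{lem:lsc}
If $\cW_2(\mQ_n,\mu)\to0$, then $\liminf_nv^*_\cK(\mQ_n)\geq v^*_\cK(\mu)$ for every $\cK$. In particular, $\liminf_n\cR(\mQ_n)\geq\cR(\mu)$.
\end{lemma}
\begin{proof}See Appendix \ref{app:further}.\end{proof}

Under their assumptions, \citet[proof of Theorem 3.2]{ABY} show that the trained sampler converges to the early-stopped law in $\AW_2$, and hence in $\cW_2$. This holds at fixed $\tau_0$, as the score error vanishes and the diffusion horizon grows suitably. Better training therefore does not remove the spurious value.

The next result allows a fixed error at every date. Its strategy acts by successive projections, as in the randomized Kaczmarz method \citep{SV}.

\begin{proposition}\label{prop:pathwise}
Let $Y\sim\mQ$ be any model, and let $W^t\in\mR^k$ be the last $k\geq1$ coordinates of $Y^t-Y^1$ in an orthonormal basis. For $r>0$, put $\xi^t=(1,W^t/r)\in\mR^{k+1}$ and $u^t=\xi^t/|\xi^t|$.
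\begin{itemize}
\item[(1)] There is a strategy $\vartheta$, not depending on $\mQ$, such that $|\vartheta_t|\leq1/r$ and, on every path,
\begin{equation}\label{eq:pathwise}
1-(\vartheta\cdot Y)_T=|\xi^T|\prod_{t=1}^{T-1}\langle u^t,u^{t+1}\rangle .
\end{equation}
\item[(2)] Suppose that, almost surely, the conditional law of $W^{t+1}$ given $\F_t$ is within total variation distance $\delta$ of $\N(0,\sigma^2I_k)$ for every $t\leq T-2$, and that $\mE[|W^T|^2|\F_{T-1}]\leq M\sigma^2$. Then
\[
\cR(\mQ)\geq\frac1{1+3M}\Big(\frac1{1+k}+\delta\Big)^{-(T-2)}.
\]
\end{itemize}
\end{proposition}
\begin{proof}See Appendix \ref{app:further}.\end{proof}

\subsection{Bounded positions}

\begin{corollary}\label{cor:bounded}
Let $\mP$ be a martingale satisfying Assumption \ref{ass:red} with $k\geq1$. Let $T\geq6$, and let $\cK$ be the centered ball of radius $K$. Then $v^*_\cK(\mP)=0$, while
\[
\frac1{24}\min\Big\{K\sigma,\frac{(1+k)^{T-2}}\gamma\Big\}\leq v^*_\cK(\mP^\sigma)\leq(T-2)\sqrt d\,K\sigma .
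\]
\end{corollary}
\begin{proof}See Appendix \ref{app:further}.\end{proof}

For fixed $\cK$, \citet{ABY} bound the early-stopping contribution to the value gap by a multiple of $\sqrt{\tau_0}$. Corollary \ref{cor:bounded} shows that this order is attained, and that the multiple must grow at least linearly in $K$.

\subsection{Generating increments}

Suppose that the same sampler is applied to $(\triangle S^t)_{t<T}$ and that the outputs are summed. The early-stopped market is then
\[
\tilde H^t:=S^t+\sigma B^t,\qquad B^t:=\sum_{l\leq t}Z^l,\qquad\tilde\mP^\sigma:=\text{law of }\tilde H^{1:T}.
\]

\begin{theorem}\label{thm:increments}
Let $\mP$ be any model and $\cK$ any nonempty closed convex set, possibly $\mR^d$. For a $\cK$-valued strategy $\phi$, define $\bar\phi_t(s^{1:t}):=\mE[\phi_t(s^{1:t}+\sigma B^{1:t})]$. Then $\bar\phi$ is $\cK$-valued and
\[
v(\mP;\bar\phi)\geq v(\tilde\mP^\sigma;\phi).
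\]
Consequently, $v^*_\cK(\tilde\mP^\sigma)\leq v^*_\cK(\mP)$ for every $\sigma$. Moreover, $v^*_\cK(\tilde\mP^\sigma)\to v^*_\cK(\mP)$ as $\sigma\downarrow0$.
\end{theorem}
\begin{proof}See Appendix \ref{app:further}.\end{proof}

\begin{remark}
The proof is a Rao--Blackwell argument. Unlike \citet[Corollary 4.11]{ABY}, it needs no Lipschitz condition on the policy, although it covers only the early-stopping error. The experiments in that paper generate returns and use long-only portfolios, so they are not subject to the effect studied here. Theorem \ref{thm:increments} gives a theoretical reason for generating returns. This reason is not visible in the size of the path error, since $\mE|\tilde H-S|^2$ is $T/2$ times $\mE|H-S|^2$.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Early stopping of a price generator creates trading opportunities whose value we have determined up to constant factors. For driftless Gaussian data, the growth factor is $1+\kappa$ at every noise level. In the small-noise limit with a constant one-period Sharpe ratio, each redundant direction adds exactly one to the true growth factor. Generating increments avoids the problem.

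Three questions remain open. At a fixed noise level with nonzero drift, we prove exponential growth but do not identify its rate. When the redundant directions depend on the price history, as they do for options in a complete market, the investor must estimate them from noisy data, and the limit is not covered by Theorem \ref{thm:limit}. Finally, a generator of log prices produces errors whose scale depends on the price level, and its exact growth factor is unknown.

\appendix

\section{Preliminary lemmas}\label{app:prelim}

The first lemma is the standard recursion for the opportunity process \citep{Schweizer,CK09}. We include a proof because we assume no closedness condition.

\begin{lemma}\label{lem:DP}
For a model $Y$, define $L_T=1$ and
\begin{equation}\label{eq:L}
L_t=\min_{\theta}\mE\big[L_{t+1}(1-\theta^\top\triangle Y^t)^2\big|\F_t\big].
\end{equation}
Then $0\leq L_t\leq1$ and $\cR(Y)=1/L_1$. If $Y$ is nondegenerate, then $L_t>0$, and the minimum and the minimizer are
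\begin{equation}\label{eq:tilt}
L_t=\frac{a_t}{1+m_t^\top C_t^{-1}m_t},\qquad\theta_t=\frac{C_t^{-1}m_t}{1+m_t^\top C_t^{-1}m_t}.
\end{equation}
Here $a_t=\mE[L_{t+1}|\F_t]$, and $m_t$ and $C_t$ are the mean and covariance of $\triangle Y^t$ under the conditional law reweighted by $L_{t+1}/a_t$.
\end{lemma}

\begin{proof}
Put $b_t=\mE[L_{t+1}\triangle Y^t|\F_t]$ and $G_t=\mE[L_{t+1}\triangle Y^t(\triangle Y^t)^\top|\F_t]$. The objective in \eqref{eq:L} is a nonnegative quadratic in $\theta$. It is minimized at $\theta_t=G_t^+b_t$, where $+$ denotes the pseudoinverse, and
\begin{equation}\label{eq:schur}
L_t=a_t-b_t^\top G_t^+b_t\in[0,a_t].
\end{equation}
We claim that $\inf_\vartheta\mE[(g-\sum_{l=t}^{T-1}\vartheta_l^\top\triangle Y^l)^2]=\mE[L_tg^2]$ for every $g\in L^2(\F_t)$. This is trivial for $t=T$. If it holds at $t+1$, the left side equals
\[
\inf_{\vartheta_t}\mE[L_{t+1}(g-\vartheta_t^\top\triangle Y^t)^2]\geq\mE[L_tg^2].
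\]
With $A_n=\{|g\theta_t|\leq n\}$, the choice $\vartheta_t=g\theta_t\mathbf 1_{A_n}$ gives $\mE[L_tg^2\mathbf 1_{A_n}]+\mE[a_tg^2\mathbf 1_{A_n^c}]$, which tends to $\mE[L_tg^2]$. This proves the claim. Taking $t=1$ and $g=1$ and using \eqref{eq:R} gives $\cR(Y)=1/L_1$.

If $Y$ is nondegenerate and $L_{t+1}>0$, the reweighted law is equivalent to the conditional law, so $C_t$ is invertible. The objective is $a_t\{(1-\theta^\top m_t)^2+\theta^\top C_t\theta\}$. Minimizing it gives \eqref{eq:tilt} and $L_t>0$.
\end{proof}

\begin{lemma}\label{lem:product}
If $Y$ and $Y'$ are independent nondegenerate models, then
\[
\cR(Y)+\cR(Y')-1\leq\cR(Y,Y')\leq\cR(Y)\cR(Y').
\]
\end{lemma}

\begin{proof}
The MV criterion is additive over independent gains, which gives the lower bound. For the upper bound, let $L$, $L'$ and $\bar L$ be the processes \eqref{eq:L} for $Y$, $Y'$ and $(Y,Y')$, and suppose that $\bar L_{t+1}\geq L_{t+1}L'_{t+1}$. Reweighting by this product keeps the two increments conditionally independent. Put $h=m_t^\top C_t^{-1}m_t$, and define $h'$ likewise for $Y'$. Then
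\[
\bar L_t\geq\frac{a_ta_t'}{1+h+h'}\geq\frac{a_t}{1+h}\cdot\frac{a'_t}{1+h'}=L_tL_t'.
\]
Backward induction completes the proof.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $Y$ be a nondegenerate model, and let $N$ be a square-integrable process with $N^1=0$. Suppose that, for each $t$, $N^{1:t}$ is conditionally independent of $Y^{1:T}$ given $Y^{1:t}$. Then $\cR(Y+\sigma N)\to\cR(Y)$ as $\sigma\to0$.
\end{lemma}

\begin{proof}
Let $Y_\sigma=Y+\sigma N$, with filtration $(\F^\sigma_t)$. We first show that, if $U_\sigma\to U$ in $L^1$ and $U$ is a function of $Y^{1:T}$, then
\begin{equation}\label{eq:cond}
\mE[U_\sigma|\F_t^\sigma]\to\mE[U|\F_t]\quad\text{in }L^1.
\end{equation}
Conditional expectation is a contraction, so we may take $U_\sigma=U$. Write $\mE[U|\F_t]=f(Y^{1:t})$. By conditional independence, this is also $\mE[U|Y^{1:t},N^{1:t}]$. Hence $\mE[U|\F^\sigma_t]=\mE[f(Y^{1:t})|\F^\sigma_t]$. For a bounded Lipschitz $\tilde f$, the variable $\tilde f(Y_\sigma^{1:t})$ is $\F_t^\sigma$-measurable, and so
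\[
\big\|\mE[f(Y^{1:t})|\F^\sigma_t]-f(Y^{1:t})\big\|_1\leq2\big\|(f-\tilde f)(Y^{1:t})\big\|_1+2\sigma\,\mathrm{Lip}(\tilde f)\,\mE|N^{1:t}| .
\]
Such functions $\tilde f$ are dense in $L^1$, which proves \eqref{eq:cond}.

Let $L^\sigma$ be the process \eqref{eq:L} for $Y_\sigma$, and suppose that $L^\sigma_{t+1}\to L_{t+1}$ in probability. These variables lie in $[0,1]$, and $\triangle Y^t_\sigma\to\triangle Y^t$ in $L^2$. Therefore \eqref{eq:cond} gives $(a_t^\sigma,b_t^\sigma,G_t^\sigma)\to(a_t,b_t,G_t)$ in $L^1$. The matrix $G_t$ is almost surely invertible, and \eqref{eq:schur} is continuous at such points. Thus $L_t^\sigma\to L_t$ in probability. By induction, $L_1^\sigma\to L_1>0$.
\end{proof}

We now introduce the map that governs the Gaussian recursions. Let $\ep_1,\dots,\ep_n$ be i.i.d.\ $\N(0,1)$, and put $\ep_0:=1$. For $p\in(0,\infty)\times[0,\infty)^n$ and $x\in(0,\infty)^{n+1}$, define
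\begin{equation}\label{eq:Psi}
w_{p,x}(\ep):=\Big(\sum_{j=0}^n\frac{p_j\ep_j^2}{x_j}\Big)^{-1},\qquad\Psi_p(x)_j:=\mE\big[\ep_j^2\,w_{p,x}(\ep)\big],\quad j=0,\dots,n .
\end{equation}
In the coordinatewise order, $\Psi_p(x)$ is nondecreasing in $x$ and nonincreasing in $p$. Also, $\Psi_p(cx)=c\Psi_p(x)=\Psi_{p/c}(x)$ for $c>0$. The definition of $w_{p,x}$ gives the \emph{trace identity}
\begin{equation}\label{eq:trace}
\sum_{j=0}^np_j\frac{\Psi_p(x)_j}{x_j}=1 .
\end{equation}

\begin{lemma}\label{lem:eigen}
Let $p_0\geq1$ and $p_1,\dots,p_n\in[0,1]$, and put $\Lambda=\sum_{j=0}^np_j$. There exists $x^*\in\{1\}\times[1/3,1]^n$ such that $\Psi_p(x^*)=x^*/\Lambda$. If $p_1=\dots=p_n$, we may take $x_1^*=\dots=x_n^*$.
\end{lemma}

\begin{proof}
For $u\geq0$, let
\[
\psi(u)=\frac{\mE[\ep_1^2/(1+u\ep_1^2)]}{\mE[1/(1+u\ep_1^2)]}.
\]
For $u<u'$, the likelihood ratio $(1+u\ep_1^2)/(1+u'\ep_1^2)$ decreases in $\ep_1^2$. Hence $\psi$ is nonincreasing, with $\psi(0)=1$. Put $m=\mE[(1+3\ep_1^2)^{-1}]$, so that $\psi(3)=(1-m)/(3m)$. With $\Phi$ and $\varphi$ the standard normal distribution function and density, we have the Mills-ratio identity
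\[
\mE\Big[\frac{y^2}{y^2+\ep_1^2}\Big]=\frac{y(1-\Phi(y))}{\varphi(y)},\qquad y>0.
\]
At $y=1/\sqrt3$ it gives $m=0.481\ldots<1/2$. Thus $\psi$ maps $[0,3]$ into $[1/3,1]$.

For $s\in[1/3,1]^n$, define $F_j(s)=\Psi_p(1,s)_j/\Psi_p(1,s)_0$, $j=1,\dots,n$. Given $(\ep_i)_{i\neq j}$, we have
\[
w_{p,(1,s)}(\ep)=c^{-1}(1+u\ep_j^2)^{-1},\qquad\text{with }c\geq p_0\geq1\text{ and }u=\frac{p_j}{cs_j}\in[0,3].
\]
So $F_j(s)$ is a weighted average of values of $\psi$ on $[0,3]$. Therefore the continuous map $F$ sends $[1/3,1]^n$ into itself. If $p_1=\dots=p_n$, it also preserves the diagonal of this cube. By Brouwer's theorem, $F$ has a fixed point $s^*$, which can be taken on the diagonal in the latter case. Then $x^*=(1,s^*)$ satisfies $\Psi_p(x^*)=\alpha x^*$ for some $\alpha>0$, and \eqref{eq:trace} gives $\alpha\Lambda=1$.
\end{proof}

\section{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}

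\begin{proof}
\emph{Step 1: innovations.} After a rotation, $\Sigma$ is diagonal and the coordinates of $H$ are independent. Fix one coordinate and omit its index. The increment $\triangle H^1$ has variance $q+\sigma^2$, and the later increments have variance $q+2\sigma^2$. Consecutive increments have covariance $-\sigma^2$, and all other covariances vanish. Gram--Schmidt orthogonalization therefore produces independent variables $e_t\sim\N(0,\sigma^2f_t)$, $t\geq2$, which generate the same filtration as $H$ and satisfy
\[
\triangle H^1=e_2,\qquad\triangle H^t=e_{t+1}-\frac{e_t}{f_t},\qquad f_2=1+\frac q{\sigma^2},\qquad f_{t+1}=2+\frac q{\sigma^2}-\frac1{f_t}.
\]
Substitution, using \eqref{eq:kappa}, verifies that $f_t=(1+\rho^{2t-1})/(\rho(1+\rho^{2t-3}))$. Put $\ep^t=e_t/(\sigma\sqrt{f_t})$ and restore the index $i$. For $t\geq2$, the increment $\triangle H_i^t$ is a positive deterministic multiple of
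\begin{equation}\label{eq:MA}
\ep_i^{t+1}-\sqrt{p_i^{(t)}}\,\ep_i^t,\qquad\text{where }p_i^{(t)}:=\frac1{f_{i,t}f_{i,t+1}}=\rho_i^2\,\frac{1+\rho_i^{2t-3}}{1+\rho_i^{2t+1}} .
\end{equation}
These multiples do not affect \eqref{eq:L}. Set $p_i=\rho_i^2$ and $p_0=p_0^{(t)}=1$. Then $p^{(t)}\geq p$ and $p_i^{(t)}-p_i\leq p_i(\rho_i^{2t-3}-\rho_i^{2t+1})$. By telescoping,
\begin{equation}\label{eq:transient}
\sum_{t=2}^{T-1}(p_i^{(t)}-p_i)\leq2p_i,\qquad\prod_{t=2}^{T-1}\frac{p_i^{(t)}}{p_i}\leq(1+\rho_i)(1+\rho_i^3)\leq4 .
\end{equation}

\emph{Step 2: the Bellman recursion.} Suppose that $L_{t+1}=\ell(\ep^{t+1})$, where $\ell$ is positive and even in each coordinate. Put $x_j^{(t+1)}=\mE[\ep_j^2\ell(\ep)]$ for $j=0,\dots,d$. Under the reweighted conditional law, $\ep^{t+1}$ has mean zero and a diagonal covariance with entries $x_i^{(t+1)}/x_0^{(t+1)}$. For $t\geq2$, \eqref{eq:tilt} and \eqref{eq:MA} give
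\[
L_t=w_{p^{(t)},x^{(t+1)}}(\ep^t),
\]
which is again positive and even in each coordinate. At $t=1$ the reweighted mean of the increment is zero. Consequently,
\begin{equation}\label{eq:recursion}
x^{(T)}=(1,\dots,1),\qquad x^{(t)}=\Psi_{p^{(t)}}(x^{(t+1)})\quad(2\leq t\leq T-1),\qquad\frac1{\cR(\mP^\sigma)}=x_0^{(2)} .
\end{equation}
Let $x^*$ be given by Lemma \ref{lem:eigen} for $p$. Then $\Lambda=1+\kappa$ and $x^*\leq x^{(T)}\leq3x^*$.

\emph{Step 3: the lower bound.} Since $\Psi_{p^{(t)}}\leq\Psi_p$, monotonicity and homogeneity give $x^{(2)}\leq3\Lambda^{-(T-2)}x^*$. As $x_0^*=1$, this is the lower bound in \eqref{eq:gauss}.

\emph{Step 4: the upper bounds.} Put $c_t=\max_{0\leq i\leq d}p_i^{(t)}/p_i$. Then $\Psi_{p^{(t)}}\geq\Psi_p/c_t$, so $\cR(\mP^\sigma)\leq\Lambda^{T-2}\prod_tc_t$. The ratio $p_i^{(t)}/p_i$ is at least one, depends on $i$ only through $q_i$, and equals one if $q_i=0$. Hence \eqref{eq:transient} gives $\prod_tc_t\leq4^n$.

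It remains to obtain an absolute constant. Put
\[
w=w_{p,x^*}(\ep),\qquad D_t=\sum_{i=1}^d(p_i^{(t)}-p_i)\frac{\ep_i^2}{x_i^*},\qquad\delta_t=\sum_{i=1}^d(p_i^{(t)}-p_i).
\]
Then $w_{p^{(t)},x^*}(\ep)=w/(1+wD_t)$. For each $j\in\{0,\dots,d\}$, the variable $\Lambda\ep_j^2w/x_j^*$ is a probability density. Jensen's inequality under this density gives
\begin{equation}\label{eq:jensen}
\Psi_{p^{(t)}}(x^*)_j\geq\frac{x_j^*}\Lambda\Big(1+\frac\Lambda{x_j^*}\mE[\ep_j^2w^2D_t]\Big)^{-1}.
\end{equation}
The function $w$ is nonincreasing in each of the independent variables $\ep_1^2,\dots,\ep_d^2$. By Harris's correlation inequality,
\[
\mE[\ep_j^2\ep_i^2w^2]\leq\mE[\ep_j^2\ep_i^2]\,\mE[w^2]\leq3\,\mE[w^2].
\]
Since $x^*\geq1/3$, the last term in the parentheses in \eqref{eq:jensen} is at most $27\Lambda\delta_t\mE[w^2]$.

Next, $x^*\leq1$ gives $w\leq(1+\sum_{i\geq1}p_i\ep_i^2)^{-1}$. We use three elementary facts, valid for $a>0$ and $y\geq0$: $a^{-2}=\int_0^\infty ye^{-ay}\md y$; $1+2p_iy\geq(1+2y)^{p_i}$; and $e^{-y}\leq8(1+2y)^{-5/2}$. They give
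\[
\mE[w^2]\leq\int_0^\infty ye^{-y}\prod_{i=1}^d(1+2p_iy)^{-1/2}\md y\leq8\int_0^\infty y(1+2y)^{-(\kappa+5)/2}\md y=\frac8{(\kappa+1)(\kappa+3)}\leq\frac8{\Lambda^2}.
\]
Thus $\Psi_{p^{(t)}}(x^*)\geq\Lambda^{-1}e^{-216\delta_t/\Lambda}x^*$. By \eqref{eq:transient}, $\sum_t\delta_t\leq2\kappa\leq2\Lambda$. Iterating \eqref{eq:recursion} from $x^{(T)}\geq x^*$ gives $x_0^{(2)}\geq e^{-432}\Lambda^{-(T-2)}$. This proves the upper bound; we have made no attempt to optimize $C_0$.
\end{proof}

\section{Proof of the remaining results in Section \ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:indep}]
For $t\geq2$, the vector $U_t=C_t^{-1/2}(\triangle H^t-\mu_t)$ is centered and has identity covariance. For $3\leq t\leq T-1$, let
\[
M_t:=\mE[U_{t-1}U_t^\top]=-\sigma^2C_{t-1}^{-1/2}C_t^{-1/2},\qquad r_t:=\tr(M_t^\top M_t)=\sigma^4\tr(C_{t-1}^{-1}C_t^{-1}).
\]
Note that $\|M_t\|_{\rm op}\leq1/2$. The variable $G_t=U_{t-1}^\top M_tC_t^{-1/2}\triangle H^t$ is the gain from a position taken at date $t$, and $\mE[G_t]=r_t$.

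The square $G_t^2$ has degree at most two in each of the independent vectors $\triangle S^{t-1}$ and $\triangle S^t$. We may therefore compute its mean as if these vectors were Gaussian. Isserlis's formula gives
\[
\Var(G_t)=r_t+\tr\big((M_t^\top M_t)^2\big)+|M_tC_t^{-1/2}\mu_t|^2\leq r_t\,(2+\mu_t^\top C_t^{-1}\mu_t).
\]
Hence there is a constant $c_t$ such that
\[
\mE[(1-c_tG_t)^2]\leq\Big(1+\frac{r_t}{2+\mu_t^\top C_t^{-1}\mu_t}\Big)^{-1}.
\]
The variable $G_t$ depends only on $\triangle S^{t-1}$, $\triangle S^t$, $Z^{t-1}$, $Z^t$ and $Z^{t+1}$. So the $G_t$ with $t$ in a fixed residue class modulo $3$ are independent. Over such a class, $1-\prod_t(1-c_tG_t)$ is the gain of a strategy with square-integrable one-period gains. By \eqref{eq:R}, $\cR(\mP^\sigma)$ is at least the product of $1/\mE[(1-c_tG_t)^2]$ over the class. The geometric mean of the three resulting bounds is the stated inequality.

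Finally, let $\Pi_t$ be the orthogonal projection onto $\ker\Sigma_t$. Then $\sigma^2C_t^{-1}\succeq\Pi_t/2$, and so
\[
4r_t\geq\tr(\Pi_{t-1}\Pi_t)\geq\dim(\ker\Sigma_{t-1}\cap\ker\Sigma_t)\geq d-2m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We first compute $\cR(X,\bar Z)$ under Assumption \ref{ass:const}. Let $p=(\nu,1,\dots,1)\in\mR^{k+1}$. Suppose that $L_{t+1}=\ell(\bar Z^{t+1})$, where $\ell$ is positive and even in each coordinate, and put $x_j^{(t+1)}=\mE[\ep_j^2\ell(\ep)]$. Reweighting by $L_{t+1}$ leaves the conditional law of $\triangle X^t$ unchanged and independent of $\bar Z^{t+1}$. The reweighted mean of $\triangle\bar Z^t$ is $-\bar Z^t$. Thus \eqref{eq:tilt} gives $L_t=w_{p,x^{(t+1)}}(\bar Z^t)$. Since $\bar Z^1=0$, we obtain
\[
x^{(T)}=(1,\dots,1),\qquad x^{(t)}=\Psi_p(x^{(t+1)})\quad(2\leq t\leq T-1),\qquad L_1=x_0^{(2)}/\nu .
\]
Lemma \ref{lem:eigen} and the inequalities $x^*\leq x^{(T)}\leq3x^*$ now yield
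\begin{equation}\label{eq:XZ}
\tfrac13\,\nu(\nu+k)^{T-2}\leq\cR(X,\bar Z)\leq\nu(\nu+k)^{T-2}.
\end{equation}
Omitting $X$, so that $\nu=1$, gives the bounds on $\Gamma_k$. For $k\geq1$ and $T\geq3$, the process $\bar Z$ is not a martingale, so $\Gamma_k>1$. Omitting $\bar Z$ instead gives $L_t=L_{t+1}/\nu$, so $\cR(\mP)=\cR(X)=\nu^{T-1}$.

(1) Trading only the last $k$ coordinates of $H$ gives the lower bound. Every gain in the market $H$ is also a gain in the larger market $(X,Z)$. Hence Lemma \ref{lem:product} gives $\cR(\mP^\sigma)\leq\Gamma_d\cR(X)$, which is finite by Lemma \ref{lem:DP}.

(2) Write $Z=(Z',\bar Z)$. Dividing the last $k$ coordinates of $H-s^1$ by $\sigma$ gives
\[
\cR(\mP^\sigma)=\cR\big((X,\bar Z)+\sigma(Z',0)\big).
\]
The model $(X,\bar Z)$ is nondegenerate and independent of $Z'$. Lemma \ref{lem:cont} identifies the limit, and Lemma \ref{lem:product} gives the two bounds.

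(3) This follows from (2) and \eqref{eq:XZ}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deploy}]
We work with $Y=(X,\bar Z)$; positions in the last $k$ coordinates of the original model are obtained by dividing by $\sigma$. In the preceding recursion, $s_t:=x_i^{(t+1)}/x_0^{(t+1)}$ does not depend on $i\geq1$, by symmetry. Consider the feedback policy
\begin{equation}\label{eq:policy}
\hat\phi_t=\Big(\frac{\cR_0}\gamma-y\Big)\theta_t,\qquad\theta_t=\frac{(\Sigma_t^{-1}\mu_t,\,-\bar Z^t/s_t)}{\nu+|\bar Z^t|^2/s_t},
\end{equation}
where $y$ is the current gain and $\theta_t$ is the minimizer in \eqref{eq:tilt}. Its terminal gain is $(\cR_0/\gamma)(1-g)$, where $g=\prod_{t<T}(1-\theta_t^\top\triangle Y^t)$.

Each factor of $g$ has a bounded conditional second moment, so all one-period gains are square-integrable. By \eqref{eq:L}, $\mE[g^2]=L_1=1/\cR_0$. Thus $1-g$ attains the infimum in \eqref{eq:R}, and the first-order condition $\mE[g(1-g)]=0$ gives $\mE[g]=1/\cR_0$. The MV value of $\hat\phi$ is therefore $(\cR_0-1)/(2\gamma)$, which is optimal.

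On real prices, the redundant coordinates vanish and $\theta_t=(\Sigma_t^{-1}\mu_t/\nu,0)$. This is the minimizer in \eqref{eq:tilt} for $X$. By the same argument, the optimal gain $G^*$ under $\mP$ is obtained from it with $\cR(\mP)$ in place of $\cR_0$. So the gain of $\hat\phi$ under $\mP$ is $\beta G^*$. Since $\mE[G^*]=\gamma\Var(G^*)=2v^*(\mP)$, we get $v(\mP;\hat\phi)=(2\beta-\beta^2)v^*(\mP)$. The bound on $\beta$ is Theorem \ref{thm:limit}(3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Write $N=(N',\bar N)$. By \eqref{eq:KT}, $\zeta$ is not concentrated on a hyperplane, so $Y=(X,\bar N)$ is nondegenerate. The errors are independent over time and independent of $X$. Hence $(N')^{1:t}$ is conditionally independent of $Y^{1:T}$ given $Y^{1:t}$. As in the proof of Theorem \ref{thm:limit}(2), Lemma \ref{lem:cont} gives $\cR(S+\sigma N)\to\cR(Y)$.

For a bounded Borel function $f:\mR^k\to(0,\infty)$, let $b_f$ and $C_f$ be the mean and covariance of the probability measure proportional to $f\,\md\zeta$. If $L_{t+1}=f(\bar N^{t+1})$, then \eqref{eq:tilt} gives $L_t=(\cB f)(\bar N^t)$, where
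\begin{equation}\label{eq:B}
(\cB f)(z):=\frac{\int f\,\md\zeta}{\nu+(z-b_f)^\top C_f^{-1}(z-b_f)} .
\end{equation}
Thus $1/\cR(Y)=(\cB^{T-1}1)(0)$. The operator $\cB$ is positively homogeneous. It is also monotone, because it is given by the minimum in \eqref{eq:L}. The induced update of $(b_f,C_f)$ is the iteration of \citet{KTV}.

We use the following existence theorem for the $t_\nu$ location and scatter functional. \emph{If $\nu\geq1$ and $\zeta$ satisfies \eqref{eq:KT}, there exist $b\in\mR^k$ and a positive definite matrix $A$ such that $w(z):=(\nu+(z-b)^\top A^{-1}(z-b))^{-1}$ satisfies the likelihood equations}
\begin{equation}\label{eq:lik}
\int(z-b)\,w\,\md\zeta=0,\qquad(\nu+k)\int(z-b)(z-b)^\top w\,\md\zeta=A .
\end{equation}
This is due to \citet{KT} for empirical measures. For general $\zeta$, see \citet[Theorem 6 of the extended version]{DSW} for $\nu>1$ and \citet{DT} for $\nu=1$; see also \citet{DPS}.

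Multiply the second equation in \eqref{eq:lik} by $A^{-1}$ and take the trace. This gives $(\nu+k)(1-\nu\int w\,\md\zeta)=k$, so $\int w\,\md\zeta=1/(\nu+k)$. It follows that $b_w=b$ and $C_w=A$, and therefore
\[
\cB w=\frac w{\nu+k}.
\]
Both $1/w$ and $1/\cB1$ are bounded above and below by positive multiples of $1+|z|^2$. Hence $c_1w\leq\cB1\leq c_2w$, with positive constants depending only on $\zeta$ and $\nu$. Applying $\cB$ a further $T-2$ times and evaluating at zero gives
\[
c_1w(0)(\nu+k)^{-(T-2)}\leq\frac1{\cR(Y)}\leq c_2w(0)(\nu+k)^{-(T-2)}.\qedhere
\]
\end{proof}

\section{Proof of results in Section \ref{sec:further}}\label{app:further}

\begin{proof}[Proof of Lemma \ref{lem:lsc}]
A $\cK$-valued strategy takes its values in a compact convex set $\cK'\subset\cK$. By Lusin's theorem and projection onto $\cK'$, it is a limit in $\mu$-probability of continuous $\cK'$-valued strategies. The corresponding gains converge in $L^2(\mu)$ by dominated convergence. Thus $v^*_\cK(\mu)$ is the supremum of $v(\mu;\vartheta)$ over bounded continuous $\cK$-valued strategies. For such a strategy, the gain is a continuous function of the path with linear growth, so $v(\cdot\,;\vartheta)$ is $\cW_2$-continuous. A supremum of continuous functions is lower semicontinuous.
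\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pathwise}]
(1) Let $g_t=1-\sum_{l<t}\vartheta_l^\top\triangle Y^l$. At date $t$, hold $-g_tW^t/(r^2|\xi^t|^2)$ in the last $k$ coordinates and nothing in the others. Since $|\xi^t|^2=1+|W^t|^2/r^2$,
\[
g_{t+1}=g_t\Big(1+\frac{\langle W^t,W^{t+1}-W^t\rangle}{r^2|\xi^t|^2}\Big)=g_t\frac{\langle\xi^t,\xi^{t+1}\rangle}{|\xi^t|^2}.
\]
Equivalently, $g_{t+1}/|\xi^{t+1}|=\langle u^t,u^{t+1}\rangle\,g_t/|\xi^t|$. As $g_1=|\xi^1|=1$, this proves \eqref{eq:pathwise}. It also gives $|g_t|\leq|\xi^t|$, which together with $|W^t|\leq r|\xi^t|$ yields $|\vartheta_t|\leq1/r$.

(2) Apply Lemma \ref{lem:eigen} with $n=k$ and $p=(1,\dots,1)$, and write $x^*=(1,s,\dots,s)$. Take $r=\sigma\sqrt s\geq\sigma/\sqrt3$. Let $W\sim\N(0,\sigma^2I_k)$, and let $u$ be the unit vector in the direction of $(1,W/r)$. The eigenvector equation says that the diagonal entries of $\mE[uu^\top]$ equal $1/(1+k)$, and the other entries vanish by symmetry. Since $\langle u^t,u^{t+1}\rangle^2\in[0,1]$, the hypotheses give
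\[
\mE[\langle u^t,u^{t+1}\rangle^2|\F_t]\leq\frac1{1+k}+\delta\quad(t\leq T-2),\qquad\mE[\langle u^{T-1},\xi^T\rangle^2|\F_{T-1}]\leq1+3M .
\]
Square \eqref{eq:pathwise}, take conditional expectations backward in time, and use \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bounded}]
Every gain has mean zero under $\mP$, so $v^*_\cK(\mP)=0$. The process $S$ remains a martingale in the filtration of $(S,Z)$. Hence every $\cK$-valued strategy satisfies
\[
\mE[(\vartheta\cdot H)_T]=-\sigma\sum_{t=2}^{T-1}\mE[\vartheta_t^\top Z^t]\leq(T-2)\sqrt d\,K\sigma,
\]
which gives the upper bound.

For the lower bound, use the strategy $\vartheta$ and the radius $r$ from the preceding proof, with $\mQ=\mP^\sigma$. Here $\delta=0$ and $\mE[\xi^T(\xi^T)^\top|\F_{T-1}]\preceq3I_{k+1}$. Therefore
\[
\mE[g_T^2]\leq\ell:=3(1+k)^{-(T-2)}\leq\tfrac14 .
\]
Let $c=\min\{Kr,1/(2\gamma\ell)\}$. The strategy $c\vartheta$ is $\cK$-valued, and
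\[
v(\mP^\sigma;c\vartheta)\geq c(1-\sqrt\ell)-\frac\gamma2c^2\ell\geq\frac c4\geq\frac1{24}\min\Big\{K\sigma,\frac{(1+k)^{T-2}}\gamma\Big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:increments}]
The strategy $\bar\phi$ is $\cK$-valued because $\cK$ is closed and convex. We have $\triangle\tilde H^t=\triangle S^t+\sigma Z^{t+1}$, where $Z^{t+1}$ is centered and independent of $(S^{1:T},B^{1:t})$. Also, $B$ is independent of $S$. Therefore
\[
\mE\big[(\phi\cdot\tilde H)_T\big|S^{1:T}\big]=\sum_{t<T}\bar\phi_t(S^{1:t})^\top\triangle S^t=(\bar\phi\cdot S)_T .
\]
Conditional expectation preserves the mean and does not increase the variance, so $v(\mP;\bar\phi)\geq v(\tilde\mP^\sigma;\phi)$. Taking the supremum over $\phi$ gives $v^*_\cK(\tilde\mP^\sigma)\leq v^*_\cK(\mP)$. Since $\cW_2(\tilde\mP^\sigma,\mP)\to0$, Lemma \ref{lem:lsc} gives the convergence.
\end{proof}

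\end{document}
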